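\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Anc}{\operatorname{Anc}}
\newcommand{\An}{\operatorname{An}}
\newcommand{\Mb}{\operatorname{Mb}}
\newcommand{\Min}{\operatorname{Min}}
\newcommand{\Max}{\operatorname{Max}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bi}{\leftrightarrow}

\title{Complete Discovery of Sparse Causal Graphs with Cycles, Latent Variables \& Selection Bias from Polynomially Many Tests}
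\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strobl's Cyclic Causal Inference (CCI) algorithm is sound for linear causal models with cycles, latent variables and selection bias. It is not complete, and it can need exponentially many conditional independence tests on sparse graphs. We introduce CCI+ for the same models. Suppose that there are $p$ observed variables, that the almost ancestral graph has degree at most $\Delta$, and that no Markov blanket contains more than $m$ variables lying on feedback loops. Given these bounds, CCI+ recovers a partially oriented almost ancestral graph and determines every observable d-separation using $p^{O(\Delta+\Delta^3m)}$ tests and time. A final exponential-time step orients every identifiable endpoint without further tests. We also prove that about $2^{m/2}$ tests are necessary at degree $20$. Thus bounded degree, which suffices for polynomial-time discovery in acyclic graphs, does not suffice under feedback.
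\end{abstract}

\section{The Problem}

An observational study of a biological or economic system usually faces three difficulties at once. The system regulates itself through feedback, some common causes go unmeasured, and the subjects are not a random sample of the population. Constraint-based algorithms try to recover causal structure from such data by testing conditional independence (CI). We would like them to make only correct claims, to make every claim that the independences support, and to do so with few tests.

These goals have been met for acyclic graphs. FCI is sound and complete with latent variables and selection bias \citep{SGS,Zhang}, and FCI+ produces the same output from $O(p^{2\Delta+4})$ tests when the ancestral graph has degree at most $\Delta$ \citep{CMH}. For linear cyclic models without latent or selection variables, CCD identifies the Markov equivalence class and takes polynomial time on sparse graphs \citep{Richardson}. \citet{MC} showed that FCI also applies to cyclic models that are faithful to $\sigma$-separation, and \citet{YM} developed the corresponding ancestral graphs under selection. Linear models obey the stronger d-separation Markov property, however, so they need not be $\sigma$-faithful.

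Less is known for linear models with cycles, latent variables and selection bias (CLS) together. The main theorem of \citet{Strobl} states that, for a directed acyclic graph (DAG) or a linear structural equation model satisfying d-separation faithfulness, CCI outputs a partially oriented maximal almost ancestral graph. That theorem gives no bound on the number of tests. Moreover, \citet{CM} point out that the output is incomplete and need not identify the Markov equivalence class. The SAT-based method of \citet{Hyttinen} is complete for cyclic graphs with latent confounders, but has no polynomial bound on its tests.

This paper strengthens Strobl's theorem in both efficiency and completeness. We show that polynomially many tests determine the entire independence model under CLS, provided that the degree and a second parameter, the feedback width, are bounded. The resulting class contains the sparse graphs handled by FCI+ and those handled by CCD. It places no limit on the number or length of the cycles, on the number of latent and selection variables, or on the size of separating sets. We also show that the second parameter cannot be dropped.

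Three earlier ideas enter the construction. Closing a small set under previously found separators is the hierarchy of FCI+ \citep{CMH}. Reading ancestry from minimal independences and dependences follows \citet{CH}. Separators required to contain a given vertex appear in CCD and CCI. We need such separators for several prescribed vertices, we pair each with a maximal separator, and we give a new argument for the hierarchy that survives feedback.

Sections \ref{sec:terms} and \ref{sec:maag} give the background. Section \ref{sec:overview} presents the algorithm and the main theorem, Section \ref{sec:trace} works through an example, and Section \ref{sec:details} explains each step. Section \ref{sec:lower} states the lower bound, and Section \ref{sec:conc} concludes. The Appendix contains the proofs.

\section{Graph Terminology}\label{sec:terms}

Let $\G$ be a finite directed graph, possibly cyclic, without self-loops. Its vertices are partitioned into observables $\bO$, latent variables $\bL$ and selection variables $\bS$. Put $p=|\bO|\ge2$. Lower-case letters denote vertices, and bold letters denote sets.

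A \emph{walk} is a sequence of consecutive edges, traversed in either direction. A \emph{path} is a walk with no repeated vertex. A walk is \emph{into} an end vertex if its edge there has an arrowhead at that vertex. An interior occurrence of a vertex is a \emph{collider} if both neighbouring edges have arrowheads at it, and a \emph{non-collider} otherwise. A \emph{collider walk} has no non-colliders. The same terms apply to graphs with bidirected and undirected edges. Deleting the part of a walk between two occurrences of a vertex never adds a vertex to the set of non-colliders.

Write $\Anc(\bV)$ for the ancestors of $\bV$ in $\G$, including $\bV$. Two vertices outside $\bC$ are \emph{d-connected} given $\bC$ if some path between them has all its colliders in $\Anc(\bC)$ and no non-collider in $\bC$. Otherwise they are \emph{d-separated}.

We always condition on $\bS$. Accordingly, a set $\bW\subseteq\bO\setminus\{u,v\}$ \emph{separates} the observables $u$ and $v$ if they are d-separated given $\bW\cup\bS$. For $\bV\subseteq\bO$ define
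\[
\An(\bV)=\Anc(\bV\cup\bS)\cap\bO,\qquad \bO_0=\An(\emptyset).
\]
Commas inside $\An(\cdot)$ denote unions. A set $\bA$ is \emph{ancestral} if $\An(\bA)=\bA$. Two observables $u,v$ are \emph{comparable} if $u\in\An(v)$ or $v\in\An(u)$, and \emph{equivalent} if both relations hold.

For $\bB\subseteq\bO$, let $M(\bB)$ be the undirected graph on $\bB$ in which $u$ and $v$ are adjacent unless $\bB\setminus\{u,v\}$ separates them. The \emph{Markov blanket} $\Mb(u)$ is the set of neighbours of $u$ in $M(\bO)$.

\section{Almost Ancestral Graphs \& Feedback Width}\label{sec:maag}

We use the models of \citet{Strobl}. The distribution has a density, and it either factorizes according to a DAG or is the equilibrium distribution of a linear structural equation model with independent errors (SEM-IE). In both cases d-separation implies CI (\citealp{Lauritzen}; \citealp[Theorem 1]{Spirtes}). \emph{D-separation faithfulness} is the converse implication. Under faithfulness, a call to the CI oracle, or \emph{test}, reports whether a given set separates a given pair.

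The \emph{maximal almost ancestral graph} (MAAG) of $\G$ joins two observables exactly when no set separates them. This agrees with the definition by inducing paths \citep[Lemma 1]{Strobl}. The edge between $u$ and $v$ has a tail at $u$ if $u\in\An(v)$, and an arrowhead at $u$ otherwise. A \emph{partially oriented MAAG} is obtained by replacing some endpoints with circles. Adjacency, degree and distance refer to the MAAG unless we name another graph.

Two directed graphs with the same observables are \emph{Markov equivalent} if the same sets separate the same pairs in both. Their latent and selection variables may differ. An endpoint is \emph{identifiable} if it is the same in the MAAGs of all directed graphs Markov equivalent to $\G$.

\begin{definition}[Feedback Width]
A \emph{loop variable} is an observable outside $\bO_0$ that is both an ancestor and a descendant of some other observable. The \emph{feedback width} of $\G$ is the largest number of loop variables in any one Markov blanket.
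\end{definition}

An acyclic graph has width $0$, however large its blankets are. A graph of degree $\Delta$ without latent variables has width at most $\Delta^2$, whatever its cycles and selection variables. Section \ref{sec:step4} justifies this and gives a similar bound under limited confounding.

\section{Overview of the Proposed Algorithm}\label{sec:overview}

A \emph{triple} $(u,v,\bR)$ consists of distinct observables $u,v$ and a set $\bR\subseteq\bO\setminus\{u,v\}$. It is \emph{separable} if some superset of $\bR$ separates $u$ and $v$. CCI+ builds a table with an \emph{entry} for each separable triple with $|\bR|\le m+1$. The entry holds two separators containing $\bR$: a small one, $\Min(u,v,\bR)$, and a large one, $\Max(u,v,\bR)$.

\medskip
\noindent\textbf{Algorithm 1 (CCI+).} The input is a CI oracle and integers $\Delta\ge1$ and $m\ge0$.
\begin{enumerate}
\item Build the table with Algorithm 2.
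\item Join $u$ and $v$ by an edge with two circles whenever $(u,v,\emptyset)$ has no entry.
\item Apply (a) to every entry $(u,v,\bR)$, and then apply (b) to every entry. In both parts, $\bW=\Min(u,v,\bR)$.
\begin{enumerate}
\item For each $z\notin\bW\cup\{u,v\}$, test whether $\bW\cup\{z\}$ separates $u$ and $v$. If it does not, put an arrowhead at $z$ on every edge from $z$ to $\bW\cup\{u,v\}$.
\item Suppose that $z\in\bW\setminus\bR$ is adjacent to every member of $\bR\cup\{u,v\}$, and that all but one of these edges have an arrowhead at $z$. Put a tail at $z$ on the remaining edge.
\end{enumerate}
\item Orient the remaining identifiable endpoints from the table, as described in Section \ref{sec:step4}.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\G$ be the graph of a DAG model or of a linear SEM-IE, with arbitrary latent and selection variables, and assume d-separation faithfulness. Suppose that its MAAG has degree at most $\Delta$ and that its feedback width is at most $m$.
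\begin{enumerate}
\item \textup{(Soundness and efficiency)} Steps 1--3 use $p^{O(\Delta+\Delta^3m)}$ tests and time. They output a partially oriented MAAG of $\G$, which contains every endpoint that CCI orients before applying its final orientation rules.
\item \textup{(Markov completeness)} The table determines whether $\bW$ separates $u$ and $v$, for all $u,v,\bW$. It therefore determines the Markov equivalence class of $\G$.
\item \textup{(Orientation completeness)} Step 4 uses no tests and $2^{O(\Delta p)}$ time. It outputs the partially oriented MAAG in which exactly the identifiable endpoints are oriented.
\end{enumerate}
\end{theorem}

The choice $\Delta=m=p$ is always valid, so Theorem \ref{thm:main} covers every model in Strobl's theorem. For fixed $\Delta$ and $m$, it reaches the conclusion of that theorem in polynomial time, and the complete output from polynomially many tests. For $m=0$, the bound is $p^{O(\Delta)}$, as for FCI+.

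\section{Algorithm Trace}\label{sec:trace}

Take $u\to a\rightleftarrows b\leftarrow v$ with all four variables observed, so that $\Delta=3$ and $m=2$. Only $u$ and $v$ can be separated, and their separators are $\emptyset$ and $\{a,b\}$.

\begin{description}
\item[Step 1:] Records $\Min(u,v,\emptyset)=\emptyset$, and $\Min(u,v,\bR)=\{a,b\}$ for each non-empty $\bR\subseteq\{a,b\}$.
\item[Step 2:] Joins every pair except $u,v$.
\item[Step 3:] Adding either $a$ or $b$ to $\emptyset$ destroys the separation. This gives arrowheads at $a$ and $b$ on their edges to $u$ and $v$. Since $b\in\Min(u,v,\{a\})$, the edge between $a$ and $b$ gets a tail at $b$. By symmetry it also gets a tail at $a$.
\item[Step 4:] Keeps the circles at $u$ and $v$. Indeed, replacing $u\to a$ and $v\to b$ with latent common causes gives a Markov equivalent graph.
\end{description}

The example also shows a difficulty caused by feedback. No single vertex can be deleted from the separator $\{a,b\}$, yet neither member is an ancestor of $u$ or $v$. Pruning one vertex at a time would therefore lead to false ancestral claims.

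\section{Algorithm Details}\label{sec:details}

Throughout this section, $\G$ satisfies the hypotheses of Theorem \ref{thm:main}.

\subsection{Step 1: Building the Table}

Given the current table and a \emph{seed} $\bZ\subseteq\bO$, let $H(\bZ)$ be the smallest superset of $\bZ$ with the following property: whenever it contains $\{u,v\}\cup\bR$ for an entry $(u,v,\bR)$, it also contains $\Min(u,v,\bR)$. Computing $H(\bZ)$ requires no tests.

\medskip
\noindent\textbf{Algorithm 2.} Set $s=2\Delta+3+3m(\Delta+1)^3$ and start with an empty table. A \emph{pass} considers every seed $\bZ$ with $|\bZ|\le s$, and every triple $(u,v,\bR)$ without an entry such that $\{u,v\}\cup\bR\subseteq\bZ$ and $|\bR|\le m+1$. It tests whether $\bW=H(\bZ)\setminus\{u,v\}$ separates $u$ and $v$. If so, it creates an entry as follows.
\begin{enumerate}
\item[(i)] While some vertex can be added to $\bW$ without destroying the separation, add it. Record the result as $\Max(u,v,\bR)$.
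\item[(ii)] Replace $\bW$ by the union of $\bR$ and the neighbours of $u$ in $M(\bW\cup\{u,v\})$.
\item[(iii)] While some non-empty $\bY\subseteq\bW\setminus\bR$ with $|\bY|\le m+1$ can be deleted without destroying the separation, delete it. Record the result as $\Min(u,v,\bR)$.
\end{enumerate}
Repeat until a pass creates no entry.
\medskip

Operation (ii) moves $\bW\setminus\bR$ into the Markov blanket of $u$. This limits the number of loop variables, so that (iii) overcomes the difficulty seen in Section \ref{sec:trace}. The two recorded sets then enclose the unknown set of ancestors.

\begin{lemma}\label{lem:entry}
In every entry, both recorded sets separate $u$ and $v$, and
\[
\bR\subseteq\Min(u,v,\bR)\subseteq\An(u,v,\bR)\subseteq\Max(u,v,\bR)\cup\{u,v\}.
\]
Consequently $H(\bZ)\subseteq\An(\bZ)$ at all times.
\end{lemma}

A triple may have only very large separators. The next lemma, which is the main step of the proof, shows that small seeds nevertheless suffice.

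\begin{lemma}\label{lem:full}
When Algorithm 2 stops, every separable triple with $|\bR|\le m+1$ has an entry.
\end{lemma}

\subsection{Steps 2 \& 3: Skeleton and Ancestral Relations}

The two lemmas above show that Step 2 finds the skeleton of the MAAG. Step 3 examines only the separators in the table, but applying its part (a) to other separators would yield nothing more.

\begin{lemma}\label{lem:orient}
Step 3 is sound. Suppose that any set $\bW$ separates $u$ and $v$, while $\bW\cup\{z\}$ does not. Then Step 3 puts an arrowhead at $z$ on every edge from $z$ to $\bW\cup\{u,v\}$. It also orients every endpoint oriented by Steps 2--6 of CCI.
\end{lemma}

\subsection{Step 4: Completing the Orientation}\label{sec:step4}

We first explain how the table encodes all separations. Call a sequence $b_0,\dots,b_r$ of distinct observables \emph{obstructed} if there are indices $i<j$ and an entry $(b_i,b_j,\bR)$ such that
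\[
\{b_{i+1},\dots,b_{j-1}\}\subseteq\Max(b_i,b_j,\bR).
\]

\begin{lemma}\label{lem:decode}
Let $\bB=H(\bW\cup\{u,v\})$, computed from the final table. Two vertices are adjacent in $M(\bB)$ if and only if they are the ends of an unobstructed sequence in $\bB$. Moreover, $\bW$ separates $u$ and $v$ if and only if it meets every path between them in $M(\bB)$.
\end{lemma}

We next reduce the infinitely many directed graphs over $\bO$ to a finite list, using a form of latent projection. A \emph{link} is a walk in $\G$ between distinct observables whose non-colliders lie in $\bL$ and whose colliders lie in $\Anc(\bS)$.

\begin{definition}[Reduced Graph]
The \emph{reduced graph} $\Gamma$ has vertex set $\bO$ and distinguished subset $\bO_0$. Each link contributes an edge between its ends. That edge has an arrowhead at an end $a$ if $a\notin\bO_0$ and the link is into $a$, and a tail there otherwise. Identical edges are merged.
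\end{definition}

Call a mixed graph without self-loops and with a distinguished subset $\bO_0$ \emph{admissible} if it has no arrowhead at $\bO_0$ and all its undirected edges lie within $\bO_0$. A pair of vertices may carry edges of several types.

\begin{lemma}\label{lem:reduce}
The reduced graphs are exactly the admissible graphs. The set $\An(\bV)$ is the union of $\bO_0$ and the ancestors of $\bV$ in $\Gamma$. A set $\bW$ fails to separate $u$ and $v$ if and only if $\Gamma$ has a walk between them that lies inside $\An(u,v,\bW)$ and has no non-collider in $\bW$.
\end{lemma}

Step 4 lists the admissible graphs whose edges lie on the skeleton. It keeps those whose separations agree with the ones given by Lemma \ref{lem:decode}, and orients each endpoint on which all their MAAGs agree.

Lemma \ref{lem:reduce} also gives bounds on the feedback width. It implies that $\Mb(u)$ consists of the other vertices joined to $u$ by collider walks in $\Gamma$. Without latent variables, $\Gamma$ has no bidirected edges, so these walks have at most two edges and $|\Mb(u)|\le\Delta^2$. In general, $\Mb(u)$ is covered by the bidirected components of $u$ and of its children, together with the parents of those components. If every such component has at most $c$ vertices, the width is thus at most $c(\Delta+1)^2$.

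\section{A Lower Bound}\label{sec:lower}

In view of FCI+, one might expect the degree alone to control the number of tests. It does not.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $p\ge3n+2$. Suppose that a deterministic algorithm recovers the MAAG skeleton from the CI oracle of every faithful linear SEM-IE with $p$ observables, no selection variables, degree at most $20$ and feedback width at most $2n$. Then it performs at least $2^n$ tests on some acyclic member of this class. A randomized algorithm with success probability at least $2/3$ needs at least $2^n/3$ tests in the worst case.
\end{theorem}

For fixed $\Delta\ge20$ and $4\le m\le2(p-2)/3$, the logarithm of the optimal number of tests therefore lies between $\Omega(m)$ and $O(m\log p)$. Because the hard instance is acyclic, the theorem also explains why $m$ must be supplied as an input. An algorithm that is correct for all widths, as CCI is, needs $2^{\lfloor(p-2)/3\rfloor}$ tests on some sparse graph of width $0$.

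\section{Conclusion}\label{sec:conc}

CCI+ is sound and complete under CLS, and it uses polynomially many tests when the degree and feedback width are bounded. At fixed degree, the logarithm of its test count is optimal in the width up to a factor of $\log p$. Our guarantees concern a CI oracle, and the final orientation step takes exponential time. We leave open whether $2^{O(m)}p^{O(1)}$ tests suffice at fixed degree.

\section{Appendix: Proofs}

\subsection{Utility Lemmas}

We use the moralization criterion. In any directed graph, $u$ and $v$ are d-separated given $\bC$ if and only if $\bC$ meets every path between them in the moral graph of the subgraph on $\Anc(\{u,v\}\cup\bC)$. The moral graph joins vertices that are adjacent or share a child. See \citet{Lauritzen}, and \citet[Section 2]{Spirtes} for cyclic graphs. Two colliders cannot be consecutive in a directed graph, so the criterion takes the following form.
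\begin{quote}
(W) The vertices $u,v$ are d-connected given $\bC$ if and only if some walk between them lies inside $\Anc(\{u,v\}\cup\bC)$ and has no non-collider in $\bC$.
\end{quote}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
Suppose that a link leaves $a\notin\bO_0$ along a tail. Its first collider would be a descendant of $a$ in $\Anc(\bS)$, which is impossible. The link is therefore a directed walk to some $b\notin\bO_0$, and it contributes $a\to b$. Hence $\Gamma$ is admissible. Conversely, a directed path in $\G$ from $a\notin\bO_0$ to an observable avoids $\Anc(\bS)$ and splits into such links. This proves the description of $\An$.

Given an admissible graph, replace each bidirected edge by a new latent common parent and each undirected edge by a new common selection child. Also give each member of $\bO_0$ a new selection child. The resulting directed graph reduces to the given graph.

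Now put $\bA=\An(u,v,\bW)$. Given a walk in $\Gamma$ as in the statement, replace its edges by links. Every vertex of a link is an ancestor of an end or of $\bS$, so the new walk lies in $\Anc(\bA\cup\bS)$. Colliders remain colliders, and the non-colliders inside links are latent. By (W), $\bW$ does not separate $u$ and $v$.

For the converse, take a walk in $\G$ from (W) with $\bC=\bW\cup\bS$. At each latent collider outside $\Anc(\bS)$, insert a detour that follows a directed path towards $\bA$ as far as the first observable and then returns. Every collider is now observable or in $\Anc(\bS)$. Cut the walk at every occurrence of an observable, except at colliders in $\bO_0$. Discard the parts that start and end at the same vertex. The other parts are links, and their edges form a walk in $\Gamma$ inside $\bA$. If we cut at $w\in\bW$, then all occurrences of $w$ are colliders and $w\notin\bO_0$. Thus $w$ occurs only as a collider on the new walk.
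\end{proof}

From now on, walks are in $\Gamma$ unless stated otherwise.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] If $\bA$ is ancestral, two vertices are adjacent in $M(\bA)$ if and only if a collider walk inside $\bA$ joins them. Hence edges of $M(\bA)$ persist in larger ancestral sets, and the neighbours of $u$ in $M(\bA)$ belong to $\Mb(u)$.
\item[(b)] A triple $(u,v,\bR)$ is separable if and only if $u,v$ are non-adjacent in $M(\An(u,v,\bR))$.
\item[(c)] If $\bW$ separates $u,v$ and $z\in\An(u,v,\bW)\setminus\{u,v\}$, then $\bW\cup\{z\}$ separates $u,v$.
\item[(d)] If $\bW\cup\{u,v\}\subseteq\bB\subseteq\An(u,v,\bW)$, then $\bW$ separates $u,v$ if and only if it meets every path between them in $M(\bB)$.
\item[(e)] If $c\notin\An(\bV)$ and $c$ is not a loop variable, then every edge of $\Gamma$ between $c$ and $\An(c,\bV)$ is into $c$.
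\end{enumerate}
\end{lemma}
\begin{proof}
We apply Lemma \ref{lem:reduce} throughout.

(a) A path from $u$ to $v$ inside $\bA$ has no non-collider in $\bA\setminus\{u,v\}$ exactly when it has no non-collider at all.

(b) A collider walk inside $\An(u,v,\bR)$ connects $u$ and $v$ given every superset of $\bR$. If there is no such walk, then $\An(u,v,\bR)\setminus\{u,v\}$ separates them by (a).

(c) Adding $z$ leaves $\An(u,v,\bW)$ unchanged and only forbids one more non-collider.

(d) Note that $\An(\bB)=\An(u,v,\bW)$. Cutting a connecting walk at its non-colliders in $\bB$ gives a walk in $M(\bB)$ that avoids $\bW$. Conversely, each edge of $M(\bB)$ with both ends outside $\bW$ is witnessed by a walk inside $\An(\bB)$ with no non-collider in $\bW$. These walks can be concatenated.

(e) Since $c\notin\bO_0$, an edge with a tail at $c$ has the form $c\to t$. Here $t\in\An(\bV)$ would give $c\in\An(\bV)$, while $t\in\An(c)$ would make $c$ a loop variable.
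\end{proof}

A \emph{$\bB$-walk} is a walk with both ends in $\bB$ such that an interior vertex is a collider exactly when it belongs to $\bB$, and no member of $\bB$ occurs twice. Its vertices in $\bB$ are its \emph{stations}. The parts between consecutive stations are its \emph{segments}. It is \emph{direct} if each segment is a single edge, in which case it is a collider walk. A \emph{subwalk} of a $\bB$-walk always runs between two stations.

\begin{lemma}\label{lem:walk}
A $\bB$-walk with set of stations $\bV$ lies inside $\An(\bV)$. Any two vertices adjacent in $M(\bB)$ are joined by a $\bB$-walk.
\end{lemma}
\begin{proof}
A non-collider outside $\bO_0$ has an outgoing directed edge on the walk. Following the walk in that direction gives a directed walk to a station. This proves the first claim.

For the second, Lemma \ref{lem:reduce} gives a path inside $\An(\bB)$ with no non-collider in $\bB$. A collider is not in $\bO_0$, so it has a directed path to $\bB$. At each collider outside $\bB$, insert a detour along such a path to its first vertex in $\bB$ and back. Finally, delete the parts between repeated members of $\bB$.
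\end{proof}

\begin{lemma}\label{lem:few}
Let $\bA=\An(u,v,\bJ,\bC)$. Suppose that, in $M(\bA)$, the vertices $u,v$ are non-adjacent and each member of $\bC$ is adjacent to both. Then $\bA=\An(u,v,\bJ,\bR)$ for some $\bR\subseteq\bC$ with $|\bR|\le m$.
\end{lemma}
\begin{proof}
Choose an inclusion-minimal $\bR\subseteq\bC$ with $\bA=\An(u,v,\bJ,\bR)$, and let $c\in\bR$. Then $c\notin\An(u,v,\bJ,\bR\setminus\{c\})$. There are collider walks inside $\bA$ from $u$ to $c$ and from $v$ to $c$. If $c$ were not a loop variable, both would be into $c$ by Lemma \ref{lem:basic}(e). Their concatenation would make $u$ and $v$ adjacent in $M(\bA)$. Hence $\bR$ consists of loop variables in $\Mb(u)$.
\end{proof}

\subsection{Step 1: Building the Table}

\begin{proof}[Proof of Lemma \ref{lem:entry}]
Operation (i) preserves separation. By Lemma \ref{lem:basic}(c), it stops only when $\bA=\Max(u,v,\bR)\cup\{u,v\}$ is ancestral. This gives the last inclusion.

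Let $\bW$ be the set produced by (ii). If it did not separate $u$ and $v$, a path inside $\An(u,v,\bW)\subseteq\bA$ would join them with no non-collider in $\bW$. This path must have a non-collider, since $u$ and $v$ are non-adjacent in $M(\bA)$. The first non-collider is a neighbour of $u$ in $M(\bA)$ and so belongs to $\bW$, a contradiction.

Now let $\bW$ be the set at the end of (iii). It separates $u$ and $v$, contains $\bR$, and satisfies $\bW\setminus\bR\subseteq\Mb(u)$. Suppose that $\bW\setminus\An(u,v,\bR)$ is non-empty. Choose $z$ in this set such that every $t\in\bW$ with $z\in\An(t)$ is equivalent to $z$. Let $\bY$ consist of the members of $\bW$ equivalent to $z$.

The set $\bY$ is disjoint from $\bR$. It is either a single vertex or a set of loop variables in $\Mb(u)$, so $|\bY|\le m+1$. By the choice of $z$, it is also disjoint from $\An(u,v,\bW\setminus\bY)$. A walk inside the latter set with no non-collider in $\bW\setminus\bY$ therefore has none in $\bW$. Thus $\bW\setminus\bY$ separates $u$ and $v$, and (iii) would not have stopped.

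Finally, the inclusions show that $\An(\bZ)$ has the closure property defining $H(\bZ)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:full}]
All closures below use the final table. For a separable triple without an entry, we will construct a seed on which the last pass would have succeeded.

\medskip\noindent\emph{Saturated vertices.}
Let $\bA$ be ancestral and $\bB\subseteq\bA$. Call $w\in\bB$ \emph{saturated} if all its MAAG neighbours in $\bA$ belong to $\bB$. We have the following property.
\begin{quote}
(S) Let a $\bB$-walk have stations $b_0,\dots,b_j$. If $b_0$ is saturated and $b_1,\dots,b_{j-1}\in\An(b_0)$, then the walk is direct and $b_j$ is adjacent to $b_0$.
\end{quote}
Indeed, suppose that the walk is direct as far as $b_i$, where $i<j$, and let $t$ be the next vertex. Then $t\in\bA$, and $b_0,\dots,b_i,t$ is a collider walk inside $\An(b_0,t)$. So $t$ is adjacent to $b_0$ by Lemma \ref{lem:basic}(a,b). Saturation gives $t\in\bB$, and hence $t=b_{i+1}$. Induction proves (S).

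\medskip\noindent\emph{Comparable pairs.}
Suppose that $u,v$ are non-adjacent and $v\in\An(u)$. Put $\bA=\An(u)$, and let $\bZ$ consist of $u$, $v$ and the neighbours of $u$ in $\bA$. Then $|\bZ|\le s$, the set $\bB=H(\bZ)$ lies in $\bA$, and $u$ is saturated. By (S), no $\bB$-walk joins $u$ and $v$. By Lemma \ref{lem:walk}, $\bB\setminus\{u,v\}$ separates them. Therefore both $(u,v,\emptyset)$ and $(v,u,\emptyset)$ have entries.

\medskip\noindent\emph{Choosing a triple and a seed.}
Suppose that the lemma fails. If some separable triple with $\bR=\emptyset$ has no entry, choose one for which $\An(u,v)$ is inclusion-minimal. Otherwise choose any separable triple $(u,v,\bR)$ with $|\bR|\le m+1$ and no entry. Put $\bA=\An(u,v,\bR)$. Let $\Lambda$ consist of $u$ and the loop variables in $\Mb(u)$.

Let $\bZ$ consist of $\{u,v\}\cup\bR$ and the neighbours of $u$ and $v$ in $\bA$. If $m\ge1$, add all vertices of $\bA$ within distance $3$ of $\Lambda$. These last vertices number at most $(m+1)(\Delta+1)^3\le2m(\Delta+1)^3$. In either case,
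\[
|\bZ|\le(2\Delta+2)+(m+1)+2m(\Delta+1)^3\le s.
\]
Put $\bB=H(\bZ)\subseteq\bA$. Both $u$ and $v$ are saturated. If any loop variable exists, it lies in the blanket of one of its neighbours in $\Gamma$, so $m\ge1$. In that case every vertex of $\bA$ within distance $2$ of $\Lambda$ is saturated.

The test on this seed failed in the last pass. Hence there is a $\bB$-walk $\pi$ from $u$ to $v$. We will turn $\pi$ into a collider walk from $u$ to $v$ inside $\bA$, contradicting separability.

\medskip\noindent\emph{Pieces.}
Call the subwalk of $\pi$ from a station $w$ to a later station $w'$ a \emph{piece} if its stations lie in $\An(w,w')$. Every segment is a piece. Two consecutive pieces, with ends $a,b$ and $b,c$, merge into a piece whenever $b\in\An(a,c)$. We also have the following property.
\begin{quote}
(P) If the ends $w,w'$ of a piece are non-adjacent, then they are incomparable, and each is equivalent to $u$ or $v$.
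\end{quote}
To see this, suppose that $(w,w',\emptyset)$ had an entry. Then $\Min(w,w',\emptyset)\subseteq\bB$. The piece lies inside $\An(w,w')$ and has no non-collider in $\bB$, so it would connect its ends given this separator. Thus the entry is missing. It follows that our chosen triple has $\bR=\emptyset$, and minimality gives $\An(w,w')=\An(u,v)$. Both pairs are incomparable by the case already treated. This common ancestral set therefore has exactly two maximal equivalence classes, represented both by $w,w'$ and by $u,v$. This proves (P).

Call a piece from $w$ to $w'$ \emph{proper} if
\[
\bigl(w=u\text{ or }w\notin\An(w')\bigr)
\quad\text{and}\quad
\bigl(w'=v\text{ or }w'\notin\An(w)\bigr).
\]
A decomposition of $\pi$ into the fewest pieces consists of proper pieces, since otherwise two could be merged.

We declare $u$ to be \emph{reached}. An interior station is reached if some collider walk inside $\bA$ runs from $u$ into it. The station $v$ is reached if some collider walk inside $\bA$ joins it to $u$. It now suffices to prove the following claim.

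\medskip\noindent\textbf{Claim.} \emph{If $\sigma$ is a proper piece from $w$ to $w'$ and $w$ is reached, then $w'$ is reached.}
\medskip

We use induction on the number of segments of $\sigma$. The claim is immediate if $\sigma$ is direct. In that case $\sigma$ is into each of its ends that is interior to $\pi$, so we can append it to the walk reaching $w$.

We first show that either $w'$ is reached or
\begin{equation}\label{eq:sat}
w\text{ is saturated, and so is }w'\text{ if it is within distance }2\text{ of }w.
\end{equation}
Note that a reached loop variable belongs to $\Lambda$. There are three cases.
\begin{enumerate}
\item \emph{The ends are non-adjacent.} By (P) and the distinctness of stations, $w$ is $u$ or a loop variable, and $w'$ is $v$ or a loop variable. If $(w,w')=(u,v)$, both are saturated. Otherwise a loop variable exists and $w\in\Lambda$. Either way, \eqref{eq:sat} holds.

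\item \emph{The ends are adjacent and $w$ is a loop variable.} Then $w\in\Lambda$, and \eqref{eq:sat} holds.

\item \emph{The ends are adjacent and $w$ is not a loop variable.} Take a collider walk $\tau$ from $w$ to $w'$ inside $\An(w,w')$. If $w\ne u$, properness and Lemma \ref{lem:basic}(e) show that $\tau$ is into $w$. So $\tau$ extends to a collider walk from $u$ to $w'$ inside $\bA$.

If $w'=v$, it is reached. If $w'\ne v$ is not a loop variable, then $\tau$ is into $w'$ by the same argument, and again $w'$ is reached. Otherwise $w'$ is a loop variable in $\Mb(u)$. Then $w'\in\Lambda$ and its neighbour $w$ are both saturated.
\end{enumerate}

Assume \eqref{eq:sat}. If all interior stations of $\sigma$ lie in $\An(w)$, then $\sigma$ is direct by (S). This includes the base case of one segment. Otherwise let $e$ be the first interior station outside $\An(w)$. By (S), the subwalk from $w$ to $e$ is direct, and $e$ is adjacent to $w$.

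Suppose that all stations from $e$ to $w'$ lie in $\An(w')$. They then form a piece with comparable ends, so $e$ is adjacent to $w'$ by (P). By \eqref{eq:sat}, $w'$ is saturated. Applying (S) backwards from $w'$ shows that this piece is direct, and hence so is $\sigma$.

In the remaining case, the last station $e'$ of $\sigma$ outside $\An(w')$ occurs at or after $e$. Since $e,e'\in\An(w,w')$, the vertices $w$ and $w'$ are incomparable. Consider decompositions of $\sigma$ into pieces with cut points $w=c_0,c_1,\dots,c_r=w'$ such that
\begin{equation}\label{eq:cut}
r\ge2,\qquad c_1\notin\An(w),\qquad c_{r-1}\notin\An(w').
\end{equation}
One is obtained by cutting at every station from $e$ to $e'$. Choose one with $r$ smallest.

If two consecutive interior cut points were comparable, we could delete the one that lies in $\An$ of the other. This merges two pieces. It also preserves \eqref{eq:cut}, because $c\in\An(c')$ and $c\notin\An(t)$ imply $c'\notin\An(t)$. Hence consecutive interior cut points are incomparable.

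The same holds at the ends. We have $c_1\in\An(w,w')\setminus\An(w)\subseteq\An(w')$, so $w\in\An(c_1)$ would make $w$ and $w'$ comparable. Thus $w$ and $c_1$ are incomparable. By symmetry, so are $c_{r-1}$ and $w'$.

All $r$ pieces are therefore proper, and each is shorter than $\sigma$. By the induction hypothesis, $c_1,\dots,c_r=w'$ are reached in turn. This proves the claim and the lemma.
\end{proof}

\subsection{Steps 2 \& 3: Skeleton and Ancestral Relations}

\begin{proof}[Proof of Lemma \ref{lem:orient}]
Step 3(a) is sound by Lemma \ref{lem:basic}(c). In Step 3(b), Lemma \ref{lem:entry} gives $z\in\An(t)$ for some $t\in\bR\cup\{u,v\}$. The arrowheads exclude all but one choice of $t$, so the tail is correct.

Now suppose that $\bW$ separates $u,v$ but $\bW\cup\{z\}$ does not. Fix $t\in\bW\cup\{u,v\}$. Put $\bA=\An(u,v,\bW)$, which does not contain $z$, and $\bB=\bA\cup\{z\}$. By Lemma \ref{lem:basic}(d), $M(\bB)$ has a path from $u$ to $v$ avoiding $\bW\cup\{z\}$, while $M(\bA)$ has none avoiding $\bW$. So two members of $\bA$ are adjacent in $M(\bB)$ but not in $M(\bA)$. Take a $\bB$-walk between them.

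For a subwalk with set of stations $\bV$, put $\bA'=\An(t,\bV\setminus\{z\})\subseteq\bA$. Choose a shortest subwalk whose ends $a,b$ differ from $z$ and are non-adjacent in its own $M(\bA')$. Such a subwalk exists because the whole walk qualifies. By minimality and Lemma \ref{lem:basic}(a), each interior station other than $z$ is adjacent to both $a$ and $b$ in $M(\bA')$.

Apply Lemma \ref{lem:few} with $\bJ=\{t\}$, and add $t$ to the resulting set unless $t\in\{a,b\}$. This gives a separable triple $(a,b,\bR)$ with
\[
|\bR|\le m+1,\qquad t\in\bR\cup\{a,b\},\qquad \An(a,b,\bR)=\bA'.
\]
Let $\bW'=\Min(a,b,\bR)\subseteq\bA$. The subwalk lies in $\An(a,b,\bW',z)$ and has no non-collider in $\bW'\cup\{z\}$. Hence adding $z$ destroys this recorded separation. Step 3(a) puts an arrowhead at $z$ on its edge to $t$, if that edge exists.

It remains to compare with CCI. Each arrowhead placed by its Steps 2--6 is at a vertex $z\notin\bW\cup\{u,v\}$, on an edge to $\bW\cup\{u,v\}$, where $\bW$ separates $u,v$. In its Step 6, $\bW\cup\{z\}$ fails to separate $u,v$. In its Steps 2, 3 and 5, $\bW$ separates $z$ from neither $u$ nor $v$.

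The latter condition implies the former. To see this, concatenate d-connecting paths in $\G$ from $u$ to $z$ and from $z$ to $v$. If $z$ were a non-collider on this walk, all its vertices would lie in $\Anc(\{u,v\}\cup\bW\cup\bS)$. By (W), $\bW$ would not separate $u,v$. So $z$ is a collider, and the walk connects $u,v$ given $\bW\cup\{z\}\cup\bS$. Step 3(a) therefore finds all these arrowheads.

The only tails in Steps 2--6 of CCI come from its Step 5. Such a tail is at a vertex $z$ on an edge to some $t$, where $(u,v,\{t\})$ is separable and the edges from $u$ and $v$ already have arrowheads at $z$. By the soundness of CCI, $z\in\An(t)$. If $z$ were outside $\Min(u,v,\{t\})$, the preceding paragraph would show that adding it destroys the separation. This contradicts Lemma \ref{lem:basic}(c). Hence $z\in\Min(u,v,\{t\})$, and Step 3(b) finds the tail.
\end{proof}

\subsection{Step 4: Completing the Orientation}

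\begin{proof}[Proof of Lemma \ref{lem:decode}]
The last assertion follows from Lemmas \ref{lem:entry} and \ref{lem:basic}(d).

Call a sequence of at least two distinct observables \emph{bad} if its ends are non-adjacent in $M(\An(\bV))$, where $\bV$ is its set of vertices. Suppose that a sequence has a bad interval, and take a shortest one, $b_i,\dots,b_j$. By minimality and Lemma \ref{lem:basic}(a), its interior vertices are adjacent to both ends in $M(\An(b_i,\dots,b_j))$. Lemmas \ref{lem:few} and \ref{lem:full} then give an entry $(b_i,b_j,\bR)$ such that
\begin{equation}\label{eq:bad}
\bR\subseteq\{b_{i+1},\dots,b_{j-1}\}\subseteq\An(b_i,b_j,\bR).
\end{equation}

By Lemma \ref{lem:entry}, this entry obstructs the sequence. An unobstructed sequence in $\bB$ is therefore not bad. Its ends are joined by a collider walk inside $\An(\bB)$, so they are adjacent in $M(\bB)$.

Conversely, join two vertices adjacent in $M(\bB)$ by a $\bB$-walk, and consider its sequence of stations. Suppose that this sequence had a bad interval, and take an entry as in \eqref{eq:bad}. The closure property of $\bB$ gives $\Min(b_i,b_j,\bR)\subseteq\bB$. But the subwalk from $b_i$ to $b_j$ lies inside $\An(b_i,b_j,\bR)$ and has no non-collider in $\bB$. It would connect its ends given this recorded separator, which is impossible.

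Thus no interval is bad. By Lemma \ref{lem:basic}(b), no separator of $b_i$ and $b_j$ contains all the stations between them, for any $i<j$. The sequence of stations is therefore unobstructed.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The Markov property and faithfulness make the oracle report separation in $\G$. By Lemmas \ref{lem:entry} and \ref{lem:full}, Step 2 finds exactly the MAAG skeleton. Lemma \ref{lem:orient} gives the assertions about Step 3.

There are at most $T=p^2(p+1)^{m+1}$ triples, and hence at most $T+1$ passes. Each pass considers at most $(p+1)^sT$ combinations of a seed and a triple. Each combination costs one test and a closure, which takes at most $p+1$ scans of the table. Creating an entry takes $O(p^2+p(p+1)^{m+1})$ tests, and Step 3 takes at most $pT$. The total number of tests and the total time are $p^{O(s+m)}=p^{O(\Delta+\Delta^3m)}$. This proves part 1.

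Part 2 follows from Lemma \ref{lem:decode}, whose criterion refers only to the table.

For part 3, Lemma \ref{lem:reduce} shows that every edge of a reduced graph joins an inseparable pair. So the reduced graph of every directed graph Markov equivalent to $\G$ is retained in Step 4. Conversely, each retained graph is the reduced graph of some directed graph Markov equivalent to $\G$. Reduction preserves $\An$. The endpoints on which the retained graphs agree are thus exactly the identifiable ones.

The skeleton has at most $\Delta p/2$ edges, so Step 4 lists at most $2^p16^{\Delta p/2}$ graphs. There are at most $p^22^p$ separation statements, and at most that many entries. Each statement can be checked in a listed graph in polynomial time. To evaluate a statement from the table, note that consecutive vertices of an unobstructed sequence must be adjacent. It suffices to examine the at most $p^2\Delta^p$ paths of the skeleton. Step 4 therefore takes $2^{O(\Delta p)}$ time.
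\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Every directed graph has a faithful linear Gaussian SEM-IE with arbitrarily small coefficients. Indeed, a partial correlation vanishes for all parameter values exactly when the corresponding d-separation holds \citep[Theorem 3]{Spirtes}. It therefore suffices to avoid the zeros of finitely many non-zero polynomials. By Lemma \ref{lem:reduce}, we may specify our examples as admissible graphs with $\bO_0=\emptyset$. We take $p=3n+2$, since further observables can be left isolated.

\medskip\noindent\emph{The graphs.}
The vertices are $x,y$ and $a_i,b_i,l_i$ for $1\le i\le n$. Call $\bK_i=\{a_i,b_i\}$ a \emph{rung}. In all our graphs, both members of $\bK_{i+2}$ are parents of both members of $\bK_i$. Both members of $\bK_2$ are parents of $x$, and both members of $\bK_1$ are parents of $y$.

For $\theta\subseteq\{1,\dots,n\}$, the graph $\Gamma_\theta$ also has the cycles $a_i\rightleftarrows b_i$ and two \emph{rails},
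\[
x\bi a_1\bi\cdots\bi a_n,\qquad y\bi b_1\bi\cdots\bi b_n.
\]
It has $a_i\leftarrow l_i\to b_i$ for $i\in\theta$, and $a_i\bi l_i\bi b_i$ for $i\notin\theta$. Its width is at most $2n$.

The graph $\Gamma_*$ has the common directed edges together with bidirected edges only. These join $a_i,b_i,l_i$ pairwise, join each member of $\bK_i$ to each member of $\bK_{i+1}$, and join each of $x,y$ to both members of $\bK_1$. This graph is acyclic.

In $\Gamma_*$, the collider walk $x\bi a_1\bi y$ lies inside $\An(x,y)$. Hence $x$ and $y$ are adjacent in its MAAG. In $\Gamma_\theta$, the vertices $x,y$ have no children, so a collider walk between them would use only bidirected edges. It would have to pass through some $l_i$ with $i\notin\theta$, and such a vertex is outside $\An(x,y)$. Hence $x$ and $y$ are non-adjacent in that MAAG.

We will show that
\begin{equation}\label{eq:needle}
\Gamma_\theta\text{ and }\Gamma_*\text{ agree on every test }(u,v,\bW)
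\text{ with }\{i:l_i\in\bW\}\ne\theta.
\end{equation}

\medskip\noindent\emph{A common quotient.}
If $u,v$ are in the same rung, they are inseparable in both graphs. Assume otherwise. Form $Q$ from $\Gamma_*$ by contracting each rung $\bK_i$ to a vertex $k_i$ and discarding its internal edge. Call a path in $Q$ between the images of $u$ and $v$ \emph{usable} if it meets two conditions. First, its vertices are ancestors in $Q$ of the image of $\bW\cup\{u,v\}$. Second, each of its non-colliders has a preimage outside $\bW$.

A connecting path from Lemma \ref{lem:reduce}, in either graph, yields a usable path. Each interior $l_i$ has both its neighbours in $\bK_i$, so we absorb it into that visit to the rung. We then contract each visit to a rung and shorten the resulting walk to a path. Ancestry among the remaining vertices is preserved. A tail at a rung on this path comes from a non-collider or an end of the original path, and hence from a vertex outside $\bW$.

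A usable path lifts to a connecting path in $\Gamma_*$. Represent its ends by $u,v$, each non-collider by a preimage outside $\bW$, and each collider by a preimage in $\An(u,v,\bW)$. All required edges exist. Each non-collider is an ancestor of a collider or an end, so the lifted path lies inside $\An(u,v,\bW)$.

We next lift a usable path to $\Gamma_\theta$. Both members of each rung on the path lie in $\An(u,v,\bW)$, since they form a cycle. Suppose first that the path does not contain $x\bi k_1\bi y$. Represent all its rungs on one rail: the $a$-rail if it uses $x\bi k_1$, and the $b$-rail otherwise.

A rung that is an end or a non-collider has a required member $z'$, namely $u$, $v$, or a member outside $\bW$. Suppose that the rail uses the other member $z$. Move the tails of the outgoing path edges from $z$ to $z'$. This is possible because the two have the same children outside their rung. If an edge into $z$ remains, insert $z\leftarrow z'$, which makes $z$ a collider. After these changes the walk connects $u$ and $v$ given $\bW$.

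Now suppose that the path contains $x\bi k_1\bi y$. Then $x$, $y$ and hence all rungs lie in $\An(u,v,\bW)$. Under the condition in \eqref{eq:needle}, there is an index $i$ with either $i\in\theta$ and $l_i\notin\bW$, or $i\notin\theta$ and $l_i\in\bW$. Replace these two edges by the walk that follows the first rail from $x$ to $a_i$, passes through $l_i$, and follows the second rail from $b_i$ to $y$. In the first case, its only non-collider is $l_i$, which lies in $\An(u,v,\bW)\setminus\bW$. In the second case, it is a collider walk inside $\An(u,v,\bW)$. Lift the rest of the path as before.

Under the stated condition, both graphs thus connect $u$ and $v$ exactly when a usable path exists. This proves \eqref{eq:needle}.

\medskip\noindent\emph{The degree bound.}
Give $x,y$ level $0$, and give $a_i,b_i,k_i,l_i$ level $i$. By the same contraction, a MAAG adjacency between vertices with distinct images $u,v$ yields a collider path in $Q$ among the ancestors of $u$ and $v$. Suppose that $u$ has level $i$ and $v$ has level at least $i+4$.

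Bidirected edges change the level by at most $1$, and directed edges lower it by $1$ or $2$. The first vertex after $u$ is therefore a collider of level at most $i+1$. The next vertex has level at most $i+3$, so it is also a collider. These two vertices are joined by a bidirected edge. Neither is an ancestor of $v$, so both are proper ancestors of $u$. But the proper ancestors of any vertex of $Q$ are rungs of a single parity, and no bidirected edge joins two of them.

Adjacent vertices hence differ in level by at most $3$. Each level has at most three observables, so every MAAG in the construction has degree at most $7\cdot3-1=20$.

\medskip\noindent\emph{Counting tests.}
By \eqref{eq:needle}, each test distinguishes $\Gamma_*$ from at most one $\Gamma_\theta$. If a deterministic algorithm performs fewer than $2^n$ tests on $\Gamma_*$, it has the same run on some $\Gamma_\theta$. It then returns the wrong skeleton for one of them.

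For a randomized algorithm using at most $N$ tests, choose $\theta$ uniformly and use the same random bits on both graphs. The two runs differ with probability at most $N/2^n$. If each is correct with probability at least $2/3$, their outputs differ with probability at least $1/3$. Hence $N\ge2^n/3$.
\end{proof}

\end{document}
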